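# An SQP Method with Deflation Whose Bounded Runs Converge Quadratically on Analytic Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato's sequential quadratic programming (SQP) method for nonlinear second-order cone programming (NSOCP) has KKT accumulation points when its subproblems are solvable and its iterates and multipliers are bounded. Its fast local convergence, like that of later SQP methods, rests on regularity assumptions at the limit. In this paper, we combine SQP steps with Newton steps for a deflated system built from higher derivatives of the data. For real analytic data, we prove that every bounded run produces a sequence that converges Q-quadratically. No assumption is made on the limit: it need not be isolated, have a Lagrange multiplier, be a local minimizer, or be feasible. The limit is an approximate KKT point or an infeasible stationary point of the constraint violation. It is a KKT point if it is feasible and the constraints satisfy an error bound there. Eventually each iteration costs one convex subproblem, one line search and one Newton step for a fixed system. For data with locally Lipschitz $p$-th derivatives, we obtain the same rate if an accumulation point satisfies a growth condition of order below $p+1$. The results are asymptotic and assume exact arithmetic.

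## 1 Introduction

Nonlinear second-order cone programming (NSOCP) contains both nonlinear programming (NLP) and linear second-order cone programming (LSOCP), and it arises in robust optimization. Kato [17] (see also Kato and Fukushima [18]) gave an SQP method for NSOCP with convex subproblems and a line search on an exact penalty function. His global theorem says that all accumulation points satisfy the KKT conditions, provided that the subproblems have KKT points and the iterates and multipliers are bounded. His local theorem gives an R-quadratic rate under nondegeneracy and a strong second-order condition, provided that exact Hessians and unit steps are used.

Both results have since been extended. Andreani et al. [1] replace bounded multipliers by a condition of constant rank type, which implies an error bound for the constraints. An augmented Lagrangian method for NLP is analyzed under the error bound itself in [2]. The stabilized conic SQP methods in [11, 25] reach approximate KKT points or stationary points of the constraint violation without constraint qualifications. Bolte and Pauwels [7] prove convergence of the whole sequence for SQP methods on semialgebraic and tame NLP under a constraint qualification.

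For nonpolyhedral cones, superlinear convergence is proved in [22, 24] under the second-order sufficient condition (SOSC) and assumptions that make the multiplier unique. SOSC alone suffices for NLP [10, 23] and for piecewise linear-quadratic composite problems [14]. Anitescu [4] obtains a superlinear rate for NLP from quadratic growth and the Mangasarian–Fromovitz condition. Gebken and Ulbrich [12] use higher derivatives to treat higher-order growth in nonsmooth minimization. Each of these superlinear rates needs a hypothesis on the point being approached.

In this paper, we give a modified method that needs no such hypothesis when the data are analytic. We assume that the points generated stay bounded and, as in [17], that the model matrices are bounded and uniformly positive definite. We prove the following.

- For data with locally Lipschitz gradients, every accumulation point is an approximate KKT point or an infeasible stationary point. A feasible accumulation point at which the constraints satisfy an error bound is a KKT point (Theorem 1).
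- **For real analytic data, the whole sequence converges Q-quadratically** (Theorem 2, the main result). If the problem is also convex and feasible, the limit is an optimal solution, without Slater's condition.
- For data with locally Lipschitz $p$-th derivatives, the same rate holds if a feasible accumulation point satisfies the growth condition (15) (Theorem 3). For $p=2$, this condition follows from SOSC with no constraint qualification.

Several tools come from earlier work. The subproblem is a penalty subproblem scaled as in Byrd, Curtis and Nocedal [9]. Deflation is a known way to restore the speed of Newton's method at singular roots [13, 19, 20]. Our Lemma 6 is modeled on the isosingular sets of Hauenstein and Wampler [15], and Lemma 8 on the theory of Thom–Boardman singularities [5, 21]. Newton steps with a pseudoinverse at nonisolated roots are standard [26], and so is the idea of safeguarding a fast local method by a global one [16]. The Łojasiewicz inequality is applied to the constraint violation in [3].

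What we add is a way to accept deflated steps without knowing anything about the limit. The acceptance test uses no multipliers, and the deflation tolerance is chosen without an error estimate. A lower bound produced by the run itself (Lemma 7) takes the place of local minimality.

Section 2 states the problem and the stationarity concepts. Subsection 3.1 presents the algorithm, and Subsection 3.2 proves its global convergence. Subsections 3.3 and 3.4 establish the quadratic rate. Section 4 discusses the limitations.

We write $w=(w_0,\bar w)\in\Re\times\Re^{l-1}$ and $K^l:=\{w \mid w_0\ge\|\bar w\|\}$, with the Euclidean norm. For a map $G$, the matrix $\nabla G$ is the transpose of the Jacobian $G'$. The pseudoinverse of $A$ is $A^+$. A function is $C^{p,1}$ if its $p$-th derivatives are locally Lipschitz. For a vector field $X$ and a function $\varphi$, we put $X\varphi:=\nabla\varphi^TX$. A sequence $x^k\to\bar x$ converges Q-quadratically if $\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^2$ for all large $k$. The letters $C$ and $L$ denote positive constants that may change from line to line.

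## 2 Nonlinear Second-Order Cone Program

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad h(x)\in K, \tag{1}$$

where $f:\Re^n\to\Re$, $g:\Re^n\to\Re^m$, $h=(h_1,\dots,h_s):\Re^n\to\Re^l$ and $K=K^{l_1}\times\cdots\times K^{l_s}$. Put

$$G:=(g,h),\qquad D:=\{0\}\times K,\qquad v(x):=\operatorname{dist}(G(x),D),$$

and let $F=\{x\mid v(x)=0\}$ be the feasible set. Let $D^\circ$ be the polar cone of $D$, and let $\Pi_D$ be the projection onto $D$. The distance to $D$ is the support function of $\{u\in D^\circ\mid\|u\|\le1\}$. Its subdifferential at $a$ is therefore

$$S(a)=\{u\in D^\circ\mid \|u\|\le1,\ u^Ta=\operatorname{dist}(a,D)\}. \tag{2}$$

Every $u\in S(a)$ satisfies $u^T\Pi_D(a)=0$. If $a\notin D$, the only element of $S(a)$ is $(a-\Pi_D(a))/\operatorname{dist}(a,D)$. In particular, $v$ is continuously differentiable outside $F$.

The KKT conditions for (1) read

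$$\nabla f(x)-\nabla G(x)\lambda=0,\quad G(x)\in D,\quad -\lambda\in D^\circ,\quad \lambda^TG(x)=0. \tag{3}$$

**Definition 1**

(i) A point $\bar x\in F$ is an *approximate KKT (AKKT) point* if there are $w^\nu\to\bar x$, $b^\nu\in D$ and $\lambda^\nu\in-D^\circ$ such that
$$b^\nu\to G(\bar x),\qquad (\lambda^\nu)^Tb^\nu=0,\qquad \nabla f(w^\nu)-\nabla G(w^\nu)\lambda^\nu\to0 .$$

(ii) A point $\bar x\notin F$ is an *infeasible stationary point* if $\nabla v(\bar x)=0$.

(iii) The *error bound* holds at $\bar x\in F$ if $\operatorname{dist}(x,F)\le\kappa v(x)$ for some $\kappa>0$ and all $x$ near $\bar x$.

(iv) Problem (1) is *convex* if $f$ and all functions $u^TG$ with $u\in D^\circ$ are convex.

The error bound is also called metric subregularity. It follows from Robinson's constraint qualification, and hence from nondegeneracy. Without it, one cannot in general ask for a KKT point.

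**Example 1** Consider minimizing $x_1+x_2^4$ subject to $(1,1,x_1)\in K^3$. The constraint forces $x_1=0$, so the origin is the only solution. A vector $\lambda\in K^3$ orthogonal to $(1,1,0)$ has last component zero, whereas the first equation in (3) requires that component to be one. Thus no multiplier exists. Quadratic growth fails as well.

## 3 Sequential Quadratic Programming Algorithm for NSOCP

### 3.1 Algorithm

The merit function is $P_\alpha(x):=f(x)+\alpha v(x)$, where $\alpha\ge1$. At a point $y$ we choose a symmetric positive definite matrix $M$ and solve

$$\min_\Delta\ \nabla f(y)^T\Delta+\frac\alpha2\Delta^TM\Delta+\alpha\operatorname{dist}\big(G(y)+\nabla G(y)^T\Delta,\,D\big). \tag{4}$$

This problem is strongly convex and can be written as an LSOCP (Appendix A). Its unique solution is characterized by

$$\nabla f(y)+\alpha M\Delta+\alpha\nabla G(y)u=0,\qquad u\in S(a),\qquad a:=G(y)+\nabla G(y)^T\Delta. \tag{5}$$

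We call $\lambda:=-\alpha u$ a multiplier of the subproblem. Fix $\sigma,\beta\in(0,1)$.

**Procedure 1 (descent from $y$ with parameter $\alpha$)** Choose $M$ and solve (4). If $\|\Delta\|\le\alpha^{-3}$, return $y$. Otherwise take the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$P_\alpha(y)-P_\alpha(y+t\Delta)\ge\sigma t\alpha\,\Delta^TM\Delta, \tag{6}$$

replace $y$ by $y+t\Delta$, and repeat.

The second procedure selects a system of equations. It works with finite lists of functions and vector fields, ordered by any fixed rule. Put $\delta_i:=h_{i0}^2-\|\bar h_i\|^2$.

**Procedure 2 (deflation at $y$ with tolerance $\varepsilon\ge0$ and depth $q$)** Call a function $\varphi$ *small* if $|\varphi(y)|\le\varepsilon$. Let $\mathcal F_1$ consist of the small functions among the components of $G$ and $\delta_1,\dots,\delta_s$. Define $V:=\|g\|^2+\sum_iV_i$, where

$$V_i:=\begin{cases}\frac12(\|\bar h_i\|-h_{i0})^2&\text{if }\delta_i(y)<-\varepsilon,\\ \|h_i\|^2&\text{if }\delta_i(y)\ge-\varepsilon\text{ and }h_{i0}(y)<-\varepsilon,\\ 0&\text{otherwise.}\end{cases}$$

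Start with an empty list $\Phi$ and the list $\mathcal X$ of the $n$ coordinate vector fields. For $r=1,\dots,q$, perform the following stage.

(a) While $X\varphi$ is not small for some pair $(\varphi,X)\in\mathcal F_r\times\mathcal X$, *pivot* on the first such pair: append $\varphi$ to $\Phi$, delete $X$ from $\mathcal X$, and replace each remaining field $Y$ by $(X\varphi)Y-(Y\varphi)X$. Denote the resulting list of fields by $\mathcal X_r$.

(b) Let $\mathcal F_{r+1}$ consist of all $X\varphi$ with $\varphi\in\mathcal F_r$ and $X\in\mathcal X_r$. For each $\omega\in\{f,V\}$, if all the functions $X\omega$ with $X\in\mathcal X_r$ are small, add them to $\mathcal F_{r+1}$.

Return $\Phi$, regarded as a vector-valued map.

There are at most $n$ pivots, and all members of all lists $\mathcal F_r$ are small. The values of $\Phi$ and $\Phi'$ at a point are computed from the derivatives of $f,g,h$ of order at most $q$ at that point. In Example 1, with $y=0$, $\varepsilon=0$ and $q=4$, the procedure returns $\Phi(x)=(x_1,24x_2)$.

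A *track* opened at $y$, with map $\Phi$ and tolerance $\varepsilon>0$, starts from

$$z_0:=y-\varepsilon^2\,\Pi(y)\nabla f(y), \tag{7}$$

where $\Pi(y)$ is the orthogonal projector onto $\ker\Phi'(y)$. A *Newton step* from its current point $z_i$ computes $d_i:=-\Phi'(z_i)^+\Phi(z_i)$ and tests whether

$$\|d_0\|\le\varepsilon/4\quad(\text{if } i=0),\qquad \|d_i\|\le\|d_{i-1}\|^2/\varepsilon\quad(\text{if } i\ge1). \tag{8}$$

If the test holds, then $z_{i+1}:=z_i+d_i$. Otherwise the track is *closed*, and no further steps are taken on it. It is also closed if $d_i$ is undefined because a norm in $V$ vanishes at $z_i$. If $\Phi$ is empty, then $\Pi(y)=I$ and $d_i=0$.

Let $p\in\{1,2,\dots,\infty\}$ be the order of the available derivatives. Put $q_j:=\min\{p,1+e_j\}$, where $2^{e_j}$ is the largest power of two dividing $j$. Every positive integer $q\le p$ then equals $q_j$ for infinitely many $j$.

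**Algorithm 1**

**Step 0** Choose $y^0\in\Re^n$. Set $\nu:=1$ and $\mathcal L:=\emptyset$. No track is open. Throughout, $\alpha_\nu:=2^\nu$.

**Step 1** If a track is open, go to Step 2. Otherwise let $j$ be the least positive integer such that $\mathcal L$ contains no pair $(y',j)$ with $\|y'-y^{\nu-1}\|\le j^{-3}$. Add $(y^{\nu-1},j)$ to $\mathcal L$. Apply Procedure 2 at $y^{\nu-1}$ with tolerance $\varepsilon=1/j$ and depth $q_j$. Open a track at $y^{\nu-1}$ with the resulting map and this tolerance, and call $j$ its *level*. Take $\nu$ Newton steps, or fewer if the track is closed first.

**Step 2** Apply Procedure 1 from $y^{\nu-1}$ with parameter $\alpha_\nu$, and call the result $\tilde y^\nu$. Here and in Step 3, follow each solution of (4) by one Newton step, as long as the track is open.

**Step 3** If no track is open, set $y^\nu:=\tilde y^\nu$ and go to Step 4. Otherwise let $z^\nu$ be the current point of the track. Apply Procedure 1 from $z^\nu$ with parameter $\alpha_\nu$, and call the result $\tilde z^\nu$. Let $y^\nu$ be a minimizer of $P_{\alpha_\nu}$ over $\{\tilde y^\nu,\tilde z^\nu\}$. Close the track unless

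$$P_{\alpha_\nu}(z^\nu)-P_{\alpha_\nu}(\tilde z^\nu)\le\nu^{-2}. \tag{9}$$

**Step 4** Set $\nu:=\nu+1$ and go to Step 1.

We call one pass through Steps 1–4 a *round*. The *iterates* $x^0,x^1,\dots$ of the algorithm are the points of all tracks, in the order in which they are generated. The SQP steps supply the points at which tracks are opened, and they decide through (9) whether a track may continue.

### 3.2 Global Convergence

We make the following assumptions.

**(A.1)** Either $p$ is finite and $f,g,h$ are $C^{p,1}$, or $p=\infty$ and $f,g,h$ are real analytic.

**(A.2)** There are $\Gamma\ge\gamma>0$ such that $\gamma I\preceq M\preceq\Gamma I$ for all matrices used in (4).

**(A.3)** The points at which (4) is solved form a bounded set.

**Lemma 1** *Under (A.1)–(A.3), the step sizes in (6) have a positive lower bound independent of $\nu$, and every call of Procedure 1 terminates.*

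**Proof** By (5), $\gamma\|\Delta\|\le\|\nabla f(y)\|+\|\nabla G(y)\|$, so all trial points lie in a fixed ball. Since $u\in S(a)$, we have $\operatorname{dist}(a,D)-v(y)\le u^T\nabla G(y)^T\Delta$. Taylor's formula, convexity of the distance and (5) give, for $t\in[0,1]$,

$$\begin{aligned}P_\alpha(y+t\Delta)-P_\alpha(y)&\le t\big[\nabla f(y)^T\Delta+\alpha(\operatorname{dist}(a,D)-v(y))\big]+L\alpha t^2\|\Delta\|^2\\&\le-t\alpha\Delta^TM\Delta+L\alpha t^2\|\Delta\|^2,\end{aligned}$$

where $L$ does not depend on $\alpha\ge1$. Hence the accepted step size is at least $t_{\min}:=\min\{1,\beta(1-\sigma)\gamma/L\}$. Each step lowers $P_\alpha$ by at least $\sigma t_{\min}\gamma\alpha^{-5}$, and $P_\alpha$ is bounded below on bounded sets. ∎

Thus there are infinitely many rounds and infinitely many iterates. Steps 2 and 3 give

$$P_{\alpha_\nu}(y^\nu)\le P_{\alpha_\nu}(y^{\nu-1}). \tag{10}$$

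Assumption (A.3) is automatic if $f$ has a lower bound $f_{\rm low}$ and $v$ has bounded sublevel sets. Indeed, $(f-f_{\rm low})/\alpha+v$ does not increase during a descent or when $\alpha$ is doubled. This bounds $\{y^\nu\}$ and the points of Step 2. By (7) and (8) the tracks are then uniformly bounded, and so are the descents that start from them.

**Definition 2** A point $\bar x$ is *penalty stationary* if there are subproblems (4), at points $w^\nu\to\bar x$ with parameters $\alpha\to\infty$ and matrices as in (A.2), whose solutions satisfy $\alpha\|\Delta\|\to0$.

By the stopping rule of Procedure 1, every accumulation point of $\{y^\nu\}$ is penalty stationary. The next lemma relates this property to Definition 1.

**Lemma 2** *Assume (A.1), and let $\bar x$ be penalty stationary.*

(i) *The point $\bar x$ is an AKKT point or an infeasible stationary point.*

(ii) *If the subproblems in Definition 2 have bounded multipliers, then $\bar x$ is a KKT point.*

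(iii) *If $\bar x\in F$ and the error bound holds at $\bar x$, then $\bar x$ is a KKT point.*

(iv) *If (1) is convex and $F\neq\emptyset$, then $\bar x$ is an optimal solution.*

**Proof** We omit the index $\nu$. By (5), we have $a\to G(\bar x)$ and

$$c:=-\alpha\nabla G(w)u=\nabla f(w)+\alpha M\Delta\to\nabla f(\bar x).$$

(i) If $\bar x\notin F$, then $u$ tends to the only element of $S(G(\bar x))$. Since $\nabla G(w)u=-c/\alpha\to0$, we get $\nabla v(\bar x)=0$. If $\bar x\in F$, take $\lambda=-\alpha u$ and $b=\Pi_D(a)$ in Definition 1(i).

(ii) Eventually $\|u\|<1$, so $a\in D$ and $\lambda^Ta=0$. Any accumulation point of the multipliers then satisfies (3) at $\bar x$.

(iii) Let $B$ be a closed ball centered at $\bar x$. For $\xi\in F\cap B$ we have $u^TG(\xi)\le0$, so $\operatorname{dist}(a,D)\le u^T(a-G(\xi))$. Expanding $G(\xi)$ at $w$ gives

$$0\le\alpha\operatorname{dist}(a,D)\le c^T(\xi-w-\Delta)+\alpha L\|\xi-w\|^2, \tag{11}$$

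where $L$ is now fixed. Let $\pi$ be a point of $F$ nearest to $w$, and put $e:=\|\pi-w\|$, which tends to zero. The error bound and (11) give

$$e/\kappa\le v(w)\le\operatorname{dist}(a,D)+C\|\Delta\|\le\frac{\|c\|}{\alpha}(e+\|\Delta\|)+Le^2+C\|\Delta\|.$$

Hence $e=O(\|\Delta\|)$, and in particular $\alpha e\to0$.

Let $\hat\xi$ minimize $Q(\xi):=c^T(\xi-w)+2\alpha L\|\xi-w\|^2$ over $F\cap B$. By (11),

$$\alpha L\|\hat\xi-w\|^2-\|c\|\|\Delta\|\le Q(\hat\xi)\le Q(\pi)=O(\|\Delta\|).$$

Multiplying by $\alpha$ shows that $\alpha\|\hat\xi-w\|\to0$. Therefore $\hat\xi\to\bar x$ and $\hat c:=\nabla Q(\hat\xi)\to\nabla f(\bar x)$.

Eventually $\hat\xi$ is a local minimizer of $Q$ on $F$, and the error bound holds around it. For any direction $d$, compare $\hat\xi$ with a point of $F$ nearest to $\hat\xi+td$, and let $t\downarrow0$. This yields

$$\hat c^Td+\kappa\|\hat c\|\,v'(\hat\xi;d)\ge0,\qquad\text{where}\quad v'(\hat\xi;d)=\max_{\hat u\in S(G(\hat\xi))}\hat u^T\nabla G(\hat\xi)^Td .$$

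By separation, $\hat c+\kappa\|\hat c\|\nabla G(\hat\xi)\hat u=0$ for some $\hat u\in S(G(\hat\xi))$. The vectors $-\kappa\|\hat c\|\hat u$ are bounded, and each of their accumulation points satisfies (3) at $\bar x$.

(iv) The function $v$ is convex with minimum zero, so $\bar x\in F$ by (i). Since $u^TG$ is convex, (11) holds with $L=0$ for every $\xi\in F$. In the limit, $\nabla f(\bar x)^T(\xi-\bar x)\ge0$, which proves optimality. ∎

Either some track is never closed, or every track is closed. The next two lemmas treat these cases.

**Lemma 3** *Let $z_{i+1}=z_i+d_i$ satisfy (8) for all $i$, with $0<\varepsilon\le1$. Then $z_i$ converges to a point $\bar x$, and*

$$\|z_i-\bar x\|\le\tfrac43\|d_i\|\le4^{-i},\qquad \|z_{i+1}-\bar x\|\le\frac3\varepsilon\|z_i-\bar x\|^2. \tag{12}$$

*Under (A.1)–(A.3), the limit of a track that is never closed is penalty stationary.*

**Proof** By induction, (8) gives $\|d_{i+1}\|\le\|d_i\|/4$. Hence $z_i$ converges, and $\frac23\|d_i\|\le\|z_i-\bar x\|\le\frac43\|d_i\|$. Together with (8), this proves (12).

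For a track that is never closed, (9) holds for all large $\nu$. Let $w^\nu$ be the first point in the descent from $z^\nu$ at which $\alpha_\nu\|\Delta\|\le1/\nu$. Such a point exists by the stopping rule. By (6), each earlier step $t\Delta$ lowers $P_{\alpha_\nu}$ by at least $(\sigma\gamma/\nu)\|t\Delta\|$. Thus (9) implies $\|w^\nu-z^\nu\|\le1/(\sigma\gamma\nu)$. Since $z^\nu\to\bar x$, we get $w^\nu\to\bar x$. ∎

**Lemma 4** *Assume (A.1)–(A.3), and suppose that every track is closed. Then $\{x^k\}$ is bounded, and each of its accumulation points $x^*$ has the following properties.*

(i) *It is an accumulation point of $\{y^\nu\}$.*

(ii) *For every $j\ge1$, a track of level $j$ is opened, in a round $\nu\ge j$, at a point $y$ with $\|y-x^*\|\le2j^{-3}$.*

**Proof** Infinitely many tracks are opened. The opening points of level $j$ lie in a bounded set and are more than $j^{-3}$ apart. Each level is therefore used finitely often, so the levels tend to infinity. By (7) and (8), a track of level $j$ stays within distance $C/j$ of its opening point. Hence $\{x^k\}$ is bounded, and $x^*$ is an accumulation point of the opening points. This proves (i).

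Given $j$, choose a track of level greater than $j$ whose opening point is within $j^{-3}$ of $x^*$. Step 1 passed over the value $j$ for this track. So a track of level $j$ had been opened within $j^{-3}$ of that point. Finally, $\mathcal L$ has at most $\nu-1$ members at the start of round $\nu$, so a level chosen in that round is at most $\nu$. ∎

**Theorem 1** *Under (A.1)–(A.3), every accumulation point $x^*$ of $\{x^k\}$ is an AKKT point or an infeasible stationary point. It is a KKT point if the multipliers of the subproblems are bounded, or if $x^*\in F$ and the error bound holds at $x^*$. It is an optimal solution if (1) is convex and feasible.*

**Proof** The point $x^*$ is penalty stationary by Lemma 3 or Lemma 4(i). Apply Lemma 2. ∎

### 3.3 Quadratic Convergence for Analytic Problems

We will show that, for analytic data, some track is never closed. The *exact run* at a point $x^*$ is Procedure 2 with $y=x^*$ and $\varepsilon=0$. It is used only in the proofs. In the exact run, all members of the lists $\mathcal F_r$ vanish at $x^*$.

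**Lemma 5** *Assume (A.1). Let $x^*\in\Re^n$, let $q\le p$ be a positive integer, and let $\Phi^*$ be the output of the exact run at $x^*$ with depth $q$.*

(i) *The map $\Phi^*$ is $C^{1,1}$ near $x^*$, it vanishes at $x^*$, and its Jacobian has full row rank there. At each point $x$ near $x^*$, the fields in $\mathcal X_q$ form a basis of $\ker(\Phi^*)'(x)$.*

(ii) *If $r\le r'\le q$, every $X\in\mathcal X_{r'}$ is a combination of the fields in $\mathcal X_r$ with continuous coefficients. Hence, for $\varphi\in\mathcal F_r$, the function $X\varphi$ is such a combination of members of $\mathcal F_{r+1}$.*

(iii) *There is $C$ such that the following holds whenever $\varepsilon>0$ is sufficiently small and $\|y-x^*\|\le2\varepsilon^3$. Procedure 2 at $y$ with tolerance $\varepsilon$ and depth $q$ returns $\Phi^*$. The Newton steps from (7), continued indefinitely, all satisfy (8). Their limit $\bar x$ satisfies $\Phi^*(\bar x)=0$ and $\|\bar x-z_0\|\le C\varepsilon^3$.*

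**Proof** The function $V$ is as smooth near $x^*$ as the data, because $\delta_i(x^*)<0$ implies $\bar h_i(x^*)\ne0$. For finite $p$, induction shows that the members of $\mathcal F_r$ are $C^{p-r+1,1}$ and that the fields occurring in stage $r$ are $C^{p-r,1}$. For $p=\infty$, all of them are analytic near $x^*$.

We claim that three properties hold at every moment of the run:

- the current fields are linearly independent at $x^*$;
- they annihilate the current components of $\Phi$ identically;
- these components have linearly independent gradients at $x^*$.

Consider a pivot on $(\varphi,X)$. The new fields $(X\varphi)Y-(Y\varphi)X$ annihilate $\varphi$ and the earlier components. They are independent at $x^*$ because $X\varphi(x^*)\ne0$. The vector $X(x^*)$ is orthogonal to the earlier gradients but not to $\nabla\varphi(x^*)$, so the gradients remain independent. This proves the claim. The numbers of fields and of components always sum to $n$, so (i) follows. Part (ii) follows from the pivot formula and rule (b).

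For (iii), note that the exact run tests finitely many functions, each Lipschitz near $x^*$. Let $\varepsilon$ be small. A tested function that vanishes at $x^*$ has absolute value at most $\varepsilon$ at $y$. Any other tested function keeps its sign and has absolute value greater than $\varepsilon$ at $y$. By induction on the tests, the two runs make the same decisions and return the same map.

On a fixed ball around $x^*$, the Jacobian of $\Phi^*$ is $L$-Lipschitz, has full row rank, and has a pseudoinverse of norm at most $L$. The vector $z_0-y$ lies in $\ker(\Phi^*)'(y)$ and has norm $O(\varepsilon^2)$. Hence $\|\Phi^*(z_0)\|\le\|\Phi^*(y)\|+O(\varepsilon^4)=O(\varepsilon^3)$, and $\|d_0\|=O(\varepsilon^3)$. As long as the points stay in the ball,

$$\|\Phi^*(z_{i+1})\|\le\tfrac L2\|d_i\|^2,\qquad \|d_{i+1}\|\le\tfrac{L^2}2\|d_i\|^2 .$$

For small $\varepsilon$, induction shows that (8) always holds and that the points stay within $\frac43\|d_0\|$ of $z_0$, hence in the ball. The assertions on $\bar x$ follow. ∎

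For analytic data, a finite depth makes the zero set of $\Phi^*$ compatible with both $v$ and $f$.

**Lemma 6** *Let $f,g,h$ be real analytic, and let $x^*$ be a feasible point or an infeasible stationary point. There is a depth $q$ for which the zero set $Z$ of $\Phi^*$, restricted to a neighborhood of $x^*$, has the following properties.*

(i) *The function $v$ is constant on $Z$.*

(ii) *If $\nabla f(x^*)$ is orthogonal to $\ker(\Phi^*)'(x^*)$, then $f$ is constant on $Z$.*

**Proof** Continue the exact run through infinitely many stages. Since there are at most $n$ pivots, there is $q\ge1$ such that none occurs after stage $q$. Thus $\mathcal X_r=\mathcal X_q$ for $r\ge q$. By Lemma 5(i), we may take $Z$ to be a connected analytic manifold whose tangent spaces have the fields in $\mathcal X_q$ as a basis. If $Z=\{x^*\}$, there is nothing to prove.

Let $\varphi\in\mathcal F_{q+1}$. For $X_1,\dots,X_N\in\mathcal X_q$, the function $X_N\cdots X_1\varphi$ belongs to $\mathcal F_{q+1+N}$, so it vanishes at $x^*$. The Taylor series of $\varphi|_Z$ at $x^*$ is therefore zero. By analyticity, $\varphi=0$ on $Z$.

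Now let $r\le q$, and suppose that the members of $\mathcal F_{r+1}$ vanish on $Z$. By Lemma 5(ii), each $\varphi\in\mathcal F_r$ has zero derivative along $Z$. Since $\varphi(x^*)=0$, it vanishes on $Z$. By downward induction, all members of $\mathcal F_1$ vanish on $Z$.

Suppose that $\omega\in\{f,V\}$ has zero derivative along $Z$ at $x^*$. Rule (b) then puts $X\omega$ in $\mathcal F_{q+1}$ for all $X\in\mathcal X_q$. Hence $\omega$ is constant on $Z$. Taking $\omega=f$ proves (ii).

Each of the functions $\delta_i$ and $h_{i0}$ either belongs to $\mathcal F_1$ or is nonzero at $x^*$. After $Z$ is shrunk, each is therefore identically zero or of constant sign on $Z$. The projection formula for the second-order cone gives

$$\operatorname{dist}(h_i,K^{l_i})^2=\begin{cases}\frac12(\|\bar h_i\|-h_{i0})^2&\text{where }\delta_i<0,\\ \|h_i\|^2&\text{where }\delta_i\ge0,\ h_{i0}<0,\\ 0&\text{where }\delta_i\ge0,\ h_{i0}\ge0.\end{cases}$$

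Thus $v^2=V$ on $Z$. The function $v^2$ is continuously differentiable, and its gradient vanishes at $x^*$ by hypothesis. So $V$ has zero derivative along $Z$ at $x^*$, and it is constant on $Z$ by the preceding paragraph. This proves (i). ∎

To verify (9), we need a lower bound on the value reached by a descent. The next lemma obtains one from the run itself: a value far below that of an accumulation point could not be made up in later rounds.

We use the Łojasiewicz inequality in the following form [6, Theorem 3.1]. If $\psi:\Re^n\to\Re$ is continuous and subanalytic and $\hat x\in\Re^n$, there are $\vartheta\in[\frac12,1)$ and $C$ such that

$$|\psi(x)-\psi(\hat x)|^\vartheta\le C\|\zeta\|$$

for all $x$ near $\hat x$ and all limiting subgradients $\zeta$ of $\psi$ at $x$. The cited theorem treats critical points $\hat x$. At other points the inequality holds because nearby subgradients are bounded away from zero.

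**Lemma 7** *Assume (A.1)–(A.3) with analytic data, and let $x^*$ be an accumulation point of $\{y^\nu\}$. There are $\theta\in(0,1]$ and $C$ such that, for all large $\nu$,*

$$P_{\alpha_\nu}(y^\nu)\ge P_{\alpha_\nu}(x^*)-C2^{-\theta\nu}. \tag{13}$$

**Proof** Put $f_{\rm low}:=\inf_\nu f(y^\nu)$. By (10), the nonnegative sequence $(f(y^\nu)-f_{\rm low})/\alpha_\nu+v(y^\nu)$ is nonincreasing. Hence $v(y^\nu)$ converges, and its limit is $v^*:=v(x^*)$.

The function $v$ is subanalytic, being a semialgebraic function of the analytic map $G$. The accumulation points of $\{y^\nu\}$ form a compact set on which $v=v^*$. Cover this set by finitely many neighborhoods in which the Łojasiewicz inequality holds. We obtain $\vartheta\in[\frac12,1)$ and $C$ such that

$$|v(y^\nu)-v^*|^\vartheta\le C\|\nabla v(y^\nu)\|$$

for all large $\nu$ with $v(y^\nu)>0$. Put $\theta:=1/\vartheta-1$. We claim that, for large $\nu$,

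$$\alpha_\nu|v(y^\nu)-v^*|\le C\alpha_\nu^{-\theta}. \tag{14}$$

Write $y=y^\nu$ and $\alpha=\alpha_\nu$. The point $y$ was returned by Procedure 1, so (5) holds with $\|\Delta\|\le\alpha^{-3}$. If $v(y)<\alpha^{-2}$ for infinitely many $\nu$, then $v^*=0$ and (14) holds for these indices.

It remains to consider large $\nu$ with $v(y)\ge\alpha^{-2}$. Since $\|a-G(y)\|\le C\alpha^{-3}$, we have $a\notin D$. Let $u'$ be the element of $S(G(y))$. The map $I-\Pi_D$ is nonexpansive, so

$$\|u-u'\|\le2\|a-G(y)\|/v(y)\le C/\alpha .$$

By (5), $\|\nabla G(y)u\|\le C/\alpha$. Therefore $\|\nabla v(y)\|=\|\nabla G(y)u'\|\le C/\alpha$, and (14) follows.

Put $E_\nu:=f(y^\nu)+\alpha_\nu(v(y^\nu)-v^*)$. By (10) and (14),

$$E_{\nu+1}\le f(y^\nu)+2\alpha_\nu(v(y^\nu)-v^*)\le E_\nu+C2^{-\theta\nu}.$$

Summing a geometric series gives $E_\mu\le E_\nu+C2^{-\theta\nu}$ for all $\mu\ge\nu$. Let $\mu\to\infty$ along a subsequence with $y^\mu\to x^*$. Then $E_\mu\to f(x^*)$ by (14), so $f(x^*)\le E_\nu+C2^{-\theta\nu}$. Adding $\alpha_\nu v^*$ to both sides gives (13). ∎

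We can now prove the main result.

**Theorem 2** *Let $f,g,h$ be real analytic, run Algorithm 1 with $p=\infty$ from any point $y^0$, and assume (A.2) and (A.3). Then the whole sequence $\{x^k\}$ converges Q-quadratically to a point $\bar x$. Moreover:*

(i) *The limit is an AKKT point or an infeasible stationary point.*

(ii) *It is a KKT point if the multipliers of the subproblems are bounded, or if $\bar x\in F$ and the error bound holds at $\bar x$. It is an optimal solution if (1) is convex and feasible.*

(iii) *For all large $k$, passing from $x^k$ to $x^{k+1}$ takes one subproblem (4), a bounded number of evaluations of the merit function, and one Newton step for a fixed system of at most $n$ equations.*

**Proof** Suppose that every track is closed. Let $x^*$ be an accumulation point of $\{x^k\}$. By Lemma 4 it is an accumulation point of $\{y^\nu\}$, and by Theorem 1 it is feasible or infeasible stationary. Take $q$, $\Phi^*$ and $Z$ from Lemma 6.

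Choose a large $j$ with $q_j=q$, and put $\varepsilon=1/j$. All constants below are independent of $j$ and $\nu$. By Lemma 4(ii), a track of level $j$ is opened in a round $\nu_0\ge j$ at a point $y$ with $\|y-x^*\|\le2\varepsilon^3$. By Lemma 5(iii), this track uses the map $\Phi^*$ and is never closed by a Newton step. Its Newton sequence, continued indefinitely, converges to a point $\hat x\in Z$ with

$$\hat x=y-\varepsilon^2\Pi(y)\nabla f(y)+O(\varepsilon^3).$$

We claim that $f(\hat x)\le f(x^*)$ if $j$ is large. If $\Pi(x^*)\nabla f(x^*)=0$, equality holds by Lemma 6(ii). Otherwise $\|\Pi(y)\nabla f(y)\|$ is bounded away from zero for $y$ near $x^*$, because $(\Phi^*)'$ has full row rank there. In that case

$$f(\hat x)=f(x^*)-\varepsilon^2\|\Pi(y)\nabla f(y)\|^2+O(\varepsilon^3)<f(x^*).$$

Since $v(\hat x)=v(x^*)$ by Lemma 6(i), we conclude that $P_\alpha(\hat x)\le P_\alpha(x^*)$ for every $\alpha$.

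Consider a round $\nu\ge\nu_0$ in which the track is open at the start of Step 3. It has received $\nu_0$ Newton steps in Step 1 and at least one in each execution of Step 2. Thus (12) gives $\|z^\nu-\hat x\|\le4^{-\nu}$. Near $x^*$, the function $P_{\alpha_\nu}$ is Lipschitz with constant $C2^\nu$. Using Lemma 7 and then the choice of $y^\nu$ in Step 3, we obtain

$$\begin{aligned}P_{\alpha_\nu}(z^\nu)&\le P_{\alpha_\nu}(\hat x)+C2^{-\nu}\le P_{\alpha_\nu}(x^*)+C2^{-\nu}\\&\le P_{\alpha_\nu}(y^\nu)+C2^{-\theta\nu}\le P_{\alpha_\nu}(\tilde z^\nu)+C2^{-\theta\nu}.\end{aligned}$$

If $j$ is large, then $C2^{-\theta\nu}\le\nu^{-2}$ for all $\nu\ge j$. So (9) always holds and the track is never closed, which is a contradiction.

Hence some track is never closed, and it forms the tail of $\{x^k\}$. The rate follows from (12). Parts (i) and (ii) follow from Theorem 1. Part (iii) follows from Lemma 1 and the alternation of subproblems and Newton steps in Steps 2 and 3. ∎

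### 3.4 Quadratic Convergence under Finite Smoothness

In this subsection $p$ is finite. We replace analyticity by the following condition at a feasible point $x^*$:

$$\lim_{x\to x^*,\ x\ne x^*}\frac{\max\{f(x)-f(x^*),\,v(x)\}}{\|x-x^*\|^{p+1}}=\infty. \tag{15}$$

This condition does not require a multiplier. For instance, it holds with $p=2$ for minimizing $x\in\Re$ subject to $(1,1,x)\in K^3$.

For $p=2$, it follows from SOSC. To see this, let $\lambda=(\zeta,\eta)$ be a multiplier at $x^*$, and put

$$\tilde L:=f-\zeta^Tg-\sum_{h_i(x^*)=0}\eta_i^Th_i-\sum_{h_{i0}(x^*)=\|\bar h_i(x^*)\|\ne0}\eta_{i0}\,(h_{i0}-\|\bar h_i\|).$$

Then $\tilde L(x^*)=f(x^*)$, $\nabla\tilde L(x^*)=0$ and $\tilde L\le f+Cv$. SOSC, including the curvature term of [8], says that $d^T\nabla^2\tilde L(x^*)d>0$ for all $d\ne0$ with $\nabla f(x^*)^Td\le0$ and $v'(x^*;d)=0$. If the numerator in (15) were $o(\|x-x^*\|^2)$ along a sequence, any accumulation point of $(x-x^*)/\|x-x^*\|$ would violate this condition. So the numerator is at least a positive multiple of $\|x-x^*\|^2$ near $x^*$. The second-order condition in [17, Theorem 2] implies SOSC, so it is covered too.

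**Lemma 8** *Let $f,g,h$ be $C^{p,1}$, and let (15) hold at $x^*\in F$. Then the exact run at $x^*$ with depth $p$ returns $n$ equations. In particular, $x^*$ is an isolated zero of $\Phi^*$.*

**Proof** Near $x^*$ we have

$$v\le C\sum_{\varphi\in\mathcal F_1}|\varphi|. \tag{16}$$

Indeed, $\mathcal F_1$ contains the components of $g$ and of every $h_i$ that vanishes at $x^*$. If $h_i(x^*)$ is a nonzero boundary point of its cone, then $\delta_i\in\mathcal F_1$, and $\operatorname{dist}(h_i,K^{l_i})\le|\delta_i|/(h_{i0}+\|\bar h_i\|)$ near $x^*$. The remaining blocks stay in their cones.

Suppose that $\mathcal X_p$ is not empty. Choose $X\in\pm\mathcal X_p$, with $Xf(x^*)<0$ if this is possible. The field $X$ is Lipschitz near $x^*$, and $X(x^*)\ne0$. Its integral curve $\xi(\tau)$ from $x^*$ therefore satisfies $\|\xi(\tau)-x^*\|\ge c\tau$ for some $c>0$ and all small $\tau\ge0$. We claim that, at the point $\xi(\tau)$,

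$$\varphi=O(\tau^{p+2-r})\qquad\text{for }\varphi\in\mathcal F_r,\quad r=1,\dots,p+1. \tag{17}$$

For $r=p+1$, this holds because $\varphi$ is Lipschitz and vanishes at $x^*$. The step from $r+1$ to $r$ follows by integrating $X\varphi$ along the curve and using Lemma 5(ii). By (16), $v(\xi(\tau))=O(\tau^{p+1})$. If $Xf(x^*)<0$, then $f(\xi(\tau))\le f(x^*)$, which contradicts (15).

Otherwise all fields in $\mathcal X_p$ annihilate $f$ at $x^*$. Let $r_0\le p$ be the first stage such that $Yf(x^*)=0$ for all $Y\in\mathcal X_{r_0}$. These functions $Yf$ belong to $\mathcal F_{r_0+1}$. Integrating $Xf$ and using Lemma 5(ii) and (17), we obtain

$$f(\xi(\tau))-f(x^*)=O(\tau^{p+2-r_0}).$$

If $r_0=1$, this again contradicts (15).

If $r_0>1$, there is $Y\in\pm\mathcal X_{r_0-1}$ with $Yf(x^*)<0$. Follow the flow of $Y$ from $\xi(\tau)$ for the time $C\tau^{p+2-r_0}$, which is $O(\tau^2)$. For a sufficiently large fixed $C$ and small $\tau$, the endpoint $\hat\xi(\tau)$ satisfies

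$$f(\hat\xi(\tau))\le f(x^*),\qquad\|\hat\xi(\tau)-x^*\|\ge c\tau/2 .$$

The estimate (17) holds uniformly on this second arc for $r=r_0$, by Lipschitz continuity. It then holds there for $r=r_0-1,\dots,1$, by integrating $Y\varphi$ and using Lemma 5(ii). Hence $v(\hat\xi(\tau))=O(\tau^{p+1})$ by (16), contradicting (15).

So $\mathcal X_p$ is empty, and Lemma 5(i) completes the proof. ∎

**Theorem 3** *Assume (A.1)–(A.3) with finite $p$. If $\{x^k\}$ has a feasible accumulation point $x^*$ satisfying (15), then the whole sequence converges Q-quadratically to $x^*$. The cost of an iteration is eventually as in Theorem 2(iii).*

**Proof** As before, it suffices to show that some track is never closed. Suppose that every track is closed. Choose a large $j$ with $q_j=p$, and consider the track of level $j$ given by Lemma 4(ii). By Lemmas 5(iii) and 8, its Newton sequence satisfies (8) and converges to $x^*$.

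Let $\nu\ge j$ be a round in which this track is open at the start of Step 3, and write $\alpha=\alpha_\nu$. As in the proof of Theorem 2, $\|z^\nu-x^*\|\le4^{-\nu}$. Thus $P_\alpha(z^\nu)\le f(x^*)+C/\alpha$.

Let $U$ be a closed ball around $x^*$ on which the quotient in (15) is at least one. Suppose that a point $w$ of the descent from $z^\nu$ lies in $U$. From $P_\alpha(w)\le P_\alpha(z^\nu)$ we get $f(w)-f(x^*)\le C/\alpha$. Since $f$ is bounded on $U$, we also get $v(w)\le C/\alpha$. Therefore

$$\|w-x^*\|\le C\alpha^{-1/(p+1)}. \tag{18}$$

Comparing the values of (4) at $\Delta$ and at $0$ gives

$$\tfrac\gamma2\|\Delta\|^2\le\|\nabla f(w)\|\|\Delta\|/\alpha+v(w),$$

so $\|\Delta\|\le C\alpha^{-1/2}$. If $j$ is large, the next point of the descent also lies in $U$. By induction, (18) holds for $w=\tilde z^\nu$. It follows that

$$P_\alpha(z^\nu)-P_\alpha(\tilde z^\nu)\le f(x^*)+C/\alpha-f(\tilde z^\nu)\le C2^{-\nu/(p+1)}.$$

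The constant does not depend on $j$ or $\nu$. For large $j$, the test (9) therefore always holds. The track is never closed, which is a contradiction. ∎

## 4 Concluding remarks

We have given an SQP method with deflated Newton steps whose bounded runs converge Q-quadratically on analytic NSOCP, provided that the model matrices are bounded and uniformly positive definite. No constraint qualification, multiplier, second-order condition or local minimality is needed for this rate. For $C^{p,1}$ data, the growth condition (15) at one feasible accumulation point gives the same conclusion.

These results concern Algorithm 1, not the unmodified method of [17]. The rate is that of the iterates $x^k$, not of the auxiliary points of Procedure 1. We have no bound on the work done before the last track is opened, and the constant in the rate depends on the run. In the analytic case the order of the derivatives used is finite but not known in advance, and the lists in Procedure 2 can grow exponentially with that order. The analysis assumes exact arithmetic, and we have made no numerical experiments. A practical implementation would need a cheaper deflation and an adaptive penalty update.

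## A Transformation of Subproblem

With additional variables $\rho_1,\rho_2\in\Re$ and $b\in\Re^l$, subproblem (4) is equivalent to the LSOCP

$$\begin{aligned}\min\quad&\nabla f(y)^T\Delta+\alpha(\rho_1+\rho_2)\\ \text{s.t.}\quad&(\rho_1+1,\ \rho_1-1,\ \sqrt2M^{1/2}\Delta)\in K^{n+2},\\&(\rho_2,\ g(y)+\nabla g(y)^T\Delta,\ h(y)+\nabla h(y)^T\Delta-b)\in K^{m+l+1},\qquad b\in K.\end{aligned}$$

The first constraint expresses $\rho_1\ge\frac12\Delta^TM\Delta$, as in [17, Appendix A]. The problem is always strictly feasible: take $b$ in the interior of $K$ and $\rho_1,\rho_2$ large.
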